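# Counting the Potential Minima in Quantum Clustering: N Weighted Particles Give at Most N on a Line and Can Give Order N² in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum clustering takes as cluster centers the minima of a potential built from Gaussians of width σ. Maignan and Scott proved that planar data in a square of side σ produce one minimum, and they proposed replacing each such block by one weighted particle. We examine how far such counts and reductions can go. For N collinear weighted particles there are at most N minima, and their number never increases with σ. In the plane, N weighted particles arbitrarily close to a line can produce about N²/16 minima, which are arbitrarily deep and arbitrarily far apart. In fixed dimension d ≥ 2 the construction gives about (N/2d)^d minima. We also give N weighted particles, covered by three squares of side σ, whose potential cannot be approximated on the data square with fewer than (N−3)/2 particles. These examples use very unequal weights, and the minima in question lie far from the particles. With unit weights and no guarantee of depth or separation, we obtain order N^⌊d/2⌋ minima.

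## KEYWORDS

Quantum clustering, potential minima, weighted particles, exponential polynomial, lower bound

## 1. INTRODUCTION

One attraction of the quantum clustering method of Horn and Gottlieb [1] is that the number of clusters is not an input. A Gaussian is placed on each data point, and the sum is read as the ground state of a Schrödinger operator. The minima of the potential of that operator are the cluster centers. A program that looks for all of them therefore needs to know how many there can be.

Maignan and Scott [2] studied this question in the plane. They wrote the critical points as the solutions of two equations $M=L=0$, each a sum of $N(N+1)/2$ exponential terms. They solved the case $N=2$ and showed that data in a square of side σ have a single minimum. From this they derived a block method, which replaces the content of each square by one weighted particle. They also state that the number of minima decreases as σ grows. We know of no published example in which the number of minima is superlinear in $N$.

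More is known about the modes of the Gaussian sum itself. On a line, their number does not increase with σ [3] and is at most $N$ [4]. In the plane, Duistermaat's triangle has four modes [4]. Superlinear examples have been published for growing dimension [5] and for unequal covariances [6]; see [7] for recent upper bounds.

These results do not carry over directly to the potential, which is a quotient, and our main example has no analogue for modes. Indeed, whatever the weights, every mode lies within $\sigma\sqrt d$ of a particle [8]. Hence at most $N$ modes can be at mutual distances greater than $2\sigma\sqrt d$. We find order $N^d$ potential minima at mutual distances as large as we wish.

### 1.1 Statement of the Problem

Take distinct particles $X_1,\dots,X_N\in\mathbb R^d$ with weights $w_i>0$. Their potential is

$$V_\sigma(X)=\frac1{2\sigma^2}\,\frac{\sum_i w_i\,|X-X_i|^2\,e^{-|X-X_i|^2/2\sigma^2}}{\sum_i w_i\,e^{-|X-X_i|^2/2\sigma^2}}.\tag{1}$$

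Unit weights give the function studied in [2]. An integer weight stands for a repeated point, which is how we read the weighted particles of the block method. Throughout, $N$ counts distinct particles. When σ is fixed, we rescale so that $\sigma=1$ and write $V$.

A compact set $K$ is a *well* if its *depth* $\min_{\partial K}V-\min_KV$ is positive. The minimizers of $V$ on $K$ are its *bottoms*. They are local minima of $V$, and any path leaving $K$ from a bottom must climb by at least the depth. Wells that are counted together always have disjoint interiors, so they give distinct minima. A well survives small uniform perturbations of $V$.

Section 2 bounds the number of minima along a line. Section 3 contains the main result, Theorem 2, which gives order $N^d$ deep wells for weighted particles. Section 4 derives a lower bound for the block approach, and Section 5 treats unit weights. Section 6 relates upper bounds to fewnomial theory, and Section 7 concludes.

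## 2. THE POTENTIAL ALONG A LINE

In this section we show that one variable allows only linearly many minima. Two lemmas come first, then the theorem and a small example.

### 2.1 Small widths

Fix particles, weights and real numbers $c_1,\dots,c_N$. For $t>0$ put $q_i=|X-X_i|^2/t$. Let $\langle\cdot\rangle$ denote the average over $i$ with probabilities proportional to $w_ie^{-q_i/2}$, and set

$$W_t(X)=\langle q+tc\rangle.\tag{2}$$

If all the $c_i$ vanish, then $W_{\sigma^2}=2V_\sigma$.

**Lemma 1.** *For all small $t$, the function $W_t$ has exactly $N$ critical points with $\Delta W_t\ge0$, and they are nondegenerate minima. In particular, $V_\sigma$ has exactly $N$ local minima for all small σ.*

*Proof.* We differentiate in the variable $Z=X/\sqrt t$. For $g_i=w_ie^{-q_i/2}$,

$$\Delta g_i=(q_i-d)g_i,\qquad \Delta(q_ig_i)=\big(q_i^2-(d+4)q_i+2d\big)g_i.$$

At a critical point of a quotient $\phi/\psi$, its Laplacian equals $(\Delta\phi-(\phi/\psi)\Delta\psi)/\psi$. So at a critical point of $W_t$,

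$$\Delta W_t=\operatorname{Var}(q)-4\langle q\rangle+2d+t\operatorname{Cov}(c,q).\tag{3}$$

Let $q_*=\min_iq_i$ and $\omega=\max_i w_i/\min_i w_i$. The probability of the index $i$ is at most $\omega e^{-(q_i-q_*)/2}$. Therefore

$$\operatorname{Var}(q)\le\langle(q-q_*)^2\rangle\le N\omega\max_{s\ge0}s^2e^{-s/2}.$$

By Cauchy–Schwarz, the covariance is also bounded independently of $X$ and $t$. For $t\le1$, (3) then shows that a critical point with $\Delta W_t\ge0$ satisfies $q_*\le\langle q\rangle\le C$, where $C>0$ does not depend on $t$.

On the ball $q_i\le C$, the other particles and their derivatives contribute amounts exponentially small in $1/t$. Thus $W_t-q_i\to0$ there, in the $C^2$ norm with respect to $Z$. For small $t$ the $N$ balls are disjoint. Each contains exactly one critical point, which is a nondegenerate minimum. □

### 2.2 Counting the roots

We use Sturm's theorem on parabolic equations. See [9] for zeros and [10, Chapter 1] for sign changes.

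**Lemma 2.** *Let $v$ be a smooth solution of $v_t=\frac12v_{xx}+bv_x+hv$, with smooth coefficients $b,h$, in a neighborhood of $[-R,R]\times[t_1,t_2]$. Suppose that $v(\pm R,t)\ne0$ for $t\in[t_1,t_2]$. Then the number of zeros and the number of sign changes of $v(\cdot,t)$ in $[-R,R]$ are finite and non-increasing in $t$.*

The next proof follows the smoothing strategy used for modes in [3] and [4]. It applies because the potential is essentially a quotient of two solutions of the heat equation.

**Theorem 1.** *Consider $N$ weighted particles in $\mathbb R^d$.*

*(a) The restriction of $V_\sigma$ to any line has at most $2N-1$ critical points and at most $N$ local minima.*

*(b) If the particles are collinear, the number of local minima of $V_\sigma$ in $\mathbb R^d$ is non-increasing in σ and equals $N$ for small σ.*

*Proof.* First consider (2) in one dimension, with particles $a_i$. Put

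$$g_i=w_it^{-1/2}e^{-(x-a_i)^2/2t},\qquad\psi=\sum_ig_i,\qquad\phi=\psi_{xx}+\sum_ic_ig_i.$$

Both ψ and φ solve $f_t=\frac12f_{xx}$, and their quotient is $U=\phi/\psi=(W_t-1)/t$. With $b=\psi_x/\psi$ we get $U_t=\frac12U_{xx}+bU_x$. Hence $v=U_x$ solves

$$v_t=\tfrac12v_{xx}+bv_x+b_xv.$$

As $x\to\pm\infty$, we have $\partial_xW_t=2(x-a_\pm)/t+o(1)$, where $a_\pm$ are the extreme particles. This holds uniformly for $t$ in compact subsets of $(0,\infty)$. So for large $R$, Lemma 2 applies and accounts for all real zeros of $v$.

By Lemma 1, for small $t$ there are $N$ nondegenerate minima, and every other critical point is a nondegenerate maximum. Minima and maxima alternate, with minima at both ends, which makes $2N-1$ critical points. Lemma 2 now gives at most $2N-1$ for every $t$. If $v(\cdot,t)$ has $S$ sign changes, then $W_t$ has $(S+1)/2$ local minima. This number is therefore non-increasing and at most $N$.

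For (a), take $\sigma=1$. Let $a_i$ be the abscissa of the projection of $X_i$ on the line, and let $c_i$ be the squared distance from $X_i$ to the line. With the weights $w_ie^{-c_i/2}$, the restriction of $2V$ is $W_1$. Particles with equal abscissas can be merged, by adding these weights and taking the weighted mean of their $c_i$.

For (b), put the particles on the first axis. Then $V_\sigma(x,y)=\frac12W_{\sigma^2}(x)+|y|^2/2\sigma^2$ with all $c_i=0$, and the claim follows. □

In the notation of [2], the equation $M(x,y)=0$ thus has at most $2N-1$ roots $x$ for each $y$, although it has $N(N+1)/2$ terms. The same holds for $L$ with the variables exchanged.

### 2.3 Triangle example

Collinearity is needed in (b), even for three unit weights. We use Duistermaat's configuration [4], an equilateral triangle of circumradius ϱ, with $\sigma=1$. In polar coordinates about its center, with a vertex at $\theta=0$,

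$$2V=\varrho^2+(1-\varrho^2)r^2-\tfrac14\varrho^3r^3\cos3\theta+O(r^4).$$

At $\varrho=1$ some point has a lower potential than the center, and this persists for ϱ slightly below 1. The center is then a strict local minimum, while by symmetry the global minimum is attained at three or more other points. The same triangle has only three minima for small σ, by Lemma 1.

## 3. PROBLEM REDUCTION AND MAIN EXAMPLE

In this section we show that the potential can imitate a large class of exponential sums with coefficients of both signs. We then build a suitable sum in this class.

### 3.1 Reduction to exponential sums

Write the points of $\mathbb R^d$ as $(x,y)$, with $x\in\mathbb R^{d-1}$ and $y\in\mathbb R$. Consider

$$G(x,y)=\sum_{i=1}^Nc_i\,e^{\alpha_i\cdot x+\beta_iy},$$

with distinct exponents $(\alpha_i,\beta_i)$ and nonzero real coefficients. Let $J=\{i:\beta_i\in\{0,1\}\}$. We call $G$ *admissible* if $J$ is nonempty and every $i\notin J$ has $\beta_i>1$ and $c_i>0$. The signs for $i\in J$ are free. Sign patterns described by parallel hyperplanes were used by Feliu and Telek [11] to bound the number of negative regions of such sums; the pattern here allows many.

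A compact set $K$ is a *pocket* of $G$ if $G>0$ on $\partial K$ and $G<0$ somewhere in $K$.

**Lemma 3.** *Let $G$ be admissible and fix $\varepsilon>0$. For large ρ, place particles at*

$$X_i=\Big(\varepsilon\alpha_i,\ \big(\beta_i-\tfrac12\big)(\rho+\varepsilon\operatorname{sgn}c_i)\Big),\tag{4}$$

*and let $\Lambda(x,y)=(x/\varepsilon,\ y/\rho)$. There are positive integer weights, depending on ρ, such that, uniformly on compact sets as $\rho\to\infty$,*

$$\frac4{\varepsilon\rho}\Big(V\circ\Lambda-\frac{\rho^2}8\Big)\longrightarrow\frac GH,\qquad H=\sum_{i\in J}|c_i|\,e^{\alpha_i\cdot x+\beta_iy}>0.\tag{5}$$

*If $K$ is a pocket of $G$, then for large ρ the set $\Lambda(K)$ is a well whose bottoms lie in $\Lambda(K\cap\{G<0\})$. Its depth tends to infinity with ρ.*

*Proof.* Let $\eta_i=|X_i|^2-\rho^2/4$. By (4),

$$\eta_i=\tfrac12\varepsilon\rho\operatorname{sgn}c_i+O(1)\quad(i\in J),\qquad\eta_i=\beta_i(\beta_i-1)\rho^2+O(\rho)\quad(i\notin J).$$

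For large ρ the particles are distinct and every $c_i/\eta_i$ is positive. Choose positive rational weights

$$w_i=\frac{c_i}{\eta_i}\,e^{|X_i|^2/2}\,\big(1+O(1/\rho)\big).$$

Multiplying them by a common denominator makes them integers and does not change $V$.

Let $X=\Lambda(x,y)$, with $(x,y)$ in a compact set. Then $|X|=O(1)$ and

$$X\cdot X_i=\alpha_i\cdot x+(\beta_i-\tfrac12)y+O(1/\rho).$$

Hence $|X-X_i|^2-\rho^2/4=\eta_i+O(1)=\eta_i(1+O(1/\rho))$. Substituting in (1) and cancelling the common factor $e^{-|X|^2/2-y/2}$ gives

$$2V(X)-\frac{\rho^2}4=\frac{\sum_ic_i\,e^{\alpha_i\cdot x+\beta_iy}\,(1+O(1/\rho))}{\sum_i(c_i/\eta_i)\,e^{\alpha_i\cdot x+\beta_iy}\,(1+O(1/\rho))}.$$

The numerator tends to $G$, and the denominator multiplied by $\varepsilon\rho/2$ tends to $H$. This proves (5). The statements on pockets follow, because $\min_KG/H<0<\min_{\partial K}G/H$. □

### 3.2 An exponential sum with many pockets

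The idea is to compose two oscillations. The sum has a valley along a curve on which $y$ sweeps an interval $m$ times. A separate group of terms, depending on $y$ alone, makes the floor of the valley dip below zero $4m$ times in every sweep. The numbers of terms add, while the numbers of oscillations multiply.

**Lemma 4.** *For $d\ge2$ and $m\ge1$ there is an admissible $G$, with at most $4dm+3$ terms, that has $(2m)^d$ pockets $K$ with disjoint interiors. The projections of the sets $K\cap\{G\le0\}$ on the $x$-space are pairwise disjoint.*

*Proof.* Let $T_j$ be the Chebyshev polynomial of degree $j$. Put $n=4m$ and $b_j=100^{j+1}$ for $0\le j\le n$. Define

$$u=1-e^y,\qquad P=4\sum_{j=0}^nb_je^{b_jy},\qquad r=b_n\big(1+T_m(e^{x_1}-3)\big),$$

$$S=2b_n\sum_{l=2}^{d-1}\big(1+T_{4m}(e^{x_l}-3)\big),$$

with $S=0$ if $d=2$. Our sum is

$$G=P+ur^2-2r+S.\tag{6}$$

It satisfies the identity

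$$uG=(ur-1)^2+(uP-1)+uS.\tag{7}$$

*Number of terms.* We have $G=P+(r^2-2r+S)-r^2e^y$, so $G$ is admissible. The function $P$ has $4m+1$ terms. Each of $r^2-2r$ and $r^2e^y$ has at most $2m+1$ terms, the constant included. The function $S$ adds at most $4m(d-2)$ nonconstant terms. The total is at most $4dm+3$.

*The boxes.* We work in the region where every $x_l\in[\ln2,\ln4]$ and $1/b_n\le u\le1/b_0$. There $0\le r\le2b_n$ and $S\ge0$. We cut each coordinate range into intervals.

- The extrema of $T_m$ cut the range of $x_1$ into $m$ intervals. On each, $r$ runs from $0$ to $2b_n$ or from $2b_n$ to $0$.
- For $l\ge2$, the maxima of $T_{4m}$ cut the range of $x_l$ into $2m$ intervals. On each, $1+T_{4m}$ equals 2 at both ends and vanishes at an interior point.
- The range of $y$ is cut into the $4m$ intervals $1/b_j\le u\le1/b_{j-1}$, for $1\le j\le n$.

The products of these intervals form $m\cdot(2m)^{d-2}\cdot4m=(2m)^d$ boxes.

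*The sum is positive on every face.* On a face where $x_1$ is fixed, either $r=0$, or $r=2b_n$ and $ur\ge2$. In both cases $G=P+r(ur-2)+S\ge P>0$. On a face where some $x_l$ with $l\ge2$ is fixed, we have $S\ge4b_n\ge2r$, so again $G\ge P$. On a face where $u=1/b_j$,

$$uP\ge4(1-1/b_j)^{b_j}>1,$$

and (7) gives $G>0$.

*The sum is negative somewhere in every box.* A box with $1/b_j\le u\le1/b_{j-1}$ contains a point where $u=10/b_j$, $r=b_j/10$ and $S=0$. At this point, (7) reads $uG=uP-1$. Put $z_i=b_iu=10\cdot100^{i-j}$. Since $e^{b_iy}=(1-u)^{b_i}\le e^{-z_i}$ and $ze^{-z}\le\min(z,1/z)$,

$$uP\le4\sum_{i<j}z_i+4\sum_{i\ge j}\frac1{z_i}\le4\Big(\frac{10}{99}+\frac{10}{99}\Big)<1.$$

So every box is a pocket.

*The projections.* For fixed $x$, the function $G$ is convex in the variable $e^y$. Hence $\{y:G(x,y)\le0\}$ is an interval. If the corresponding vertical segment meets a pocket, it cannot reach the boundary of that pocket, so it lies in its interior. It therefore meets no other pocket. □

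### 3.3 The lower bound

**Theorem 2.** *Let $d\ge2$, $m\ge1$, $\sigma>0$ and $D>0$. There are at most $4dm+3$ particles in $\mathbb R^d$, with positive integer weights, such that:*

- *all the particles are within distance $\sigma/D$ of one line;*
- *$V_\sigma$ has $(2m)^d$ wells of depth at least $D$;*
- *bottoms of different wells are at distance at least $D\sigma$.*

*Proof.* Take $\sigma=1$ and the sum $G$ of Lemma 4. The projections in that lemma are disjoint compact sets, so their mutual distances are at least some $\delta>0$. Fix ε with $\delta/\varepsilon\ge D$ and $\varepsilon\max_i|\alpha_i|\le1/D$, and apply Lemma 3 with ρ large.

By (4), the particles are within $1/D$ of the $y$-axis. The pockets become wells of depth at least $D$. The $x$-components of bottoms of different wells are at distance at least $\delta/\varepsilon\ge D$. □

In the plane, at most $N=8m+3$ particles thus give at least $(N-3)^2/16$ minima. This is the order of the number of terms of $M$ and $L$. Any method that lists all the minima of a weighted planar system needs quadratic time in the worst case, even if it merges nearby minima and discards shallow ones. By Lemma 1, the same particles have at most $N$ minima for small widths. So increasing σ can multiply the number of minima by a factor of order $N$.

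Remarks:

1. The weights are extremely unequal. The wells are at distance about $\rho/2$ from the nearest particle, at a potential of about $\rho^2/8$.

2. The wells need not lie outside the range of the data. Take $d=2$ and $\varepsilon=2$ in Lemma 3, giving up the thin strip and the separation. For large ρ, the $4m^2$ deep wells then lie in the bounding rectangle of the particles. Any two particles are more than $\sqrt2\,\sigma$ apart, so each is alone in its block and the block method leaves the system unchanged. A block system can therefore have a number of minima quadratic in its number of non-empty blocks.

## 4. LIMITS OF THE BLOCK APPROACH

In this section we ask whether a better choice of weighted particles could make the reduction of [2] accurate for all data. The block method subdivides a square $Q$, which we call the *data square*. Its lower left corner is that of the bounding rectangle of the data, and its side is the longer side of that rectangle.

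**Theorem 3.** *Let $m\ge1$, $\sigma>0$ and $D>0$. There are at most $2m+3$ planar particles with positive integer weights, covered by three squares of side σ, whose potential has $m$ wells of depth at least $D$ in $Q$. Moreover, every weighted system whose potential $\widetilde V$ satisfies $|\widetilde V-V_\sigma|\le D$ on $Q$ has at least $m$ particles.*

*Proof.* Take $\sigma=1$ and apply Lemma 3, with $\varepsilon=1/(2m)$, to

$$G(x,y)=(e^y-1)^2+\tfrac14T_{2m}(e^x-3).$$

This sum is admissible and has at most $2m+3$ terms. By (4), for each $\beta\in\{0,1,2\}$ the particles with $\beta_i=\beta$ lie in one unit square.

There are points $\ln2=\xi_0<\dots<\xi_{2m}=\ln4$ with $G(\xi_j,0)=(-1)^j/4$. Since $(1-e^{-1})^2>1/4$, the $m$ rectangles $[\xi_{2j-2},\xi_{2j}]\times[-1,1]$ are pockets. The square $Q$ has lower left corner $(0,-\rho/2+O(1))$ and side $2\rho+O(1)$. For large ρ it contains the images of the pockets, and these are wells of depth at least $D$.

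By (5), for large ρ the function $V-\rho^2/8$ is alternately greater than $D$ and less than $-D$ at the points $(\xi_j/\varepsilon,0)$. Then $\widetilde V-\rho^2/8$ is alternately positive and negative at these points. So the restriction of $\widetilde V$ to the line $y=0$ has at least $m$ local minima. By Theorem 1(a), this requires at least $m$ particles. □

The particles of each of the three squares, taken alone, have a single minimum by [2]. Theorem 3 shows that this gives no bound for their union. It also shows that no rule keeping a bounded number of weighted particles per non-empty block of side σ can guarantee a bounded error on $Q$ for all data. This remains true if the rule sees the whole data set and may place its particles anywhere.

## 5. THE CASE OF UNIT WEIGHTS

In this section we show that, from dimension four on, superlinear growth needs no weights. The particles lie on circles in mutually orthogonal planes, as in Lenz's construction for unit distances [12].

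**Theorem 4.** *For each $d\ge2$ there is an integer $C_d$ with the following property. For every $\sigma>0$ and every sufficiently large $n$, there are $C_dn$ distinct particles of weight 1 in $\mathbb R^d$ whose potential has $n^{\lfloor d/2\rfloor}$ wells.*

*Proof.* Take $\sigma=1$. An unused coordinate $z$ only adds $z^2/2$ to the potential, so we may assume $d=2k$. Write $X=(z_1,\dots,z_k)\in\mathbb C^k$, with $s_j=|z_j|^2$ and $\theta_j=\arg z_j$. We first build a continuous distribution with a torus of minima, and then discretize it.

*A torus of minima.* Let $R$ be a positive random variable taking two values, with moments $m_l=\mathbb E R^l$. Let ν be the law of a point obtained by choosing one of the $k$ complex coordinate planes uniformly, and then a uniform point on its circle of radius $\sqrt R$. For the mass distribution $e^{|a|^2/2}d\nu(a)$, formula (1) becomes

$$2V=|X|^2+\frac{\Delta F-2X\cdot\nabla F}F,$$

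where

$$F=\int e^{a\cdot X}d\nu(a)=1+\frac1k\sum_{j=1}^k\sum_{l\ge1}\frac{m_l\,s_j^l}{4^l\,(l!)^2}.$$

Using $\Delta s_j^l=4l^2s_j^{l-1}$ and $X\cdot\nabla s_j^l=2l\,s_j^l$, we obtain

$$(2V-m_1)F=A\sum_js_j+\frac{m_1}{4k}\Big(\sum_js_j\Big)^2+B\sum_js_j^2+O(|s|^3),\tag{8}$$

with

$$A=1+\frac{m_2-m_1^2-4m_1}{4k},\qquad B=\frac{m_3-m_1m_2-8m_2}{64k}.$$

For $h>1$, let $R$ equal $k+1-2/h$ with probability $h^2/(1+h^2)$, and $k+1+2h$ otherwise. Its mean is $k+1$ and its variance is 4, so $A=0$. Since $m_3\to\infty$ as $h\to\infty$, we can fix $h$ with $B>0$.

Now replace $R$ by $R+\tau$, which gives $A=-\tau/k$. The potential is analytic in $(s,\tau)$ near the origin of $\mathbb R^k\times\mathbb R$, negative $s_j$ included. By (8), at $\tau=0$ it has a nondegenerate minimum at $s=0$. The implicit function theorem continues this to a nondegenerate minimum $s(\tau)$, with

$$s_j'(0)=\frac1{k\,(m_1/2+2B)}>0\quad\text{for every }j.$$

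Fix a small $\tau>0$ and a small closed ball $\mathcal B\subset(0,\infty)^k$ centered at $s(\tau)$. Then $\Omega=\{X:s\in\mathcal B\}$ is a well.

*Discretization.* After a small perturbation, which keeps Ω a well, the masses of the two circles in each plane are in a ratio $p_1:p_2$ of coprime positive integers. Replace these circles by regular polygons with $p_1n$ and $p_2n$ vertices of weight 1, each with a vertex at angle 0. This uses $C_dn$ particles, where $C_d=k(p_1+p_2)$. Their potential $V^{(n)}$ converges uniformly on Ω to that of the circles. So Ω is a well of $V^{(n)}$ for large $n$.

*Splitting the well.* Let $\lambda=2\min_\Omega V^{(n)}\ge0$, and consider

$$\Gamma(X)=\sum_i\big(|X-X_i|^2-\lambda\big)e^{X_i\cdot X}.$$

On Ω this function is nonnegative and vanishes exactly at the bottoms. A polygon of radius ϱ with $p$ vertices in the $j$-th plane contributes to it the amount

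$$p\sum_{l\in p\mathbb Z}\Big[(|X|^2+\varrho^2-\lambda)\,I_{|l|}(\zeta)-2\zeta I_{|l|}'(\zeta)\Big]\cos l\theta_j,\qquad\zeta=\varrho|z_j|,$$

where $I_l$ is the modified Bessel function. Its power series gives $\zeta I_l'(\zeta)\ge l\,I_l(\zeta)>0$ for $l\ge1$ and $\zeta>0$.

Take $n$ so large that $2n>|X|^2+\varrho^2$ on Ω for both radii. Then every bracket with $l\ne0$ is negative. For fixed $s$, the function Γ is therefore smallest exactly when all the cosines equal 1. Since $p_1$ and $p_2$ are coprime, this means $n\theta_j\in2\pi\mathbb Z$ for every $j$. Every bottom of Ω thus has such angles.

The particles are invariant under rotation by $2\pi/n$ in each plane separately. Hence each of the $n^k$ sectors

$$\{X\in\Omega:\ |\theta_j-2\pi l_j/n|\le\pi/n\ \text{ for all }j\},\qquad(l_1,\dots,l_k)\in(\mathbb Z/n\mathbb Z)^k,$$

contains a bottom of Ω and has none on its boundary. Each sector is a well. □

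## 6. PERSPECTIVES ON UPPER BOUNDS

We have not proved that the exponent $d$ in Theorem 2 is optimal. Lemma 3 shows what a general polynomial upper bound would involve.

Let $\mu_d(N)$ be the supremum of the number of wells over systems of at most $N$ weighted particles in $\mathbb R^d$. Let $\kappa_d(t)$ be the largest number of nondegenerate real solutions of a system $f_1=\dots=f_d=0$, where the $f_j$ are real linear combinations of the same $t$ exponentials $e^{\alpha\cdot x}$, with $\alpha\in\mathbb R^d$. Khovanskii proved that $\kappa_d(t)$ is finite [13]. The known lower bounds are far below the known upper bounds [14]. To our knowledge, it is open whether $\kappa_d(t)$ grows polynomially for fixed $d\ge2$.

**Theorem 5.** *For all $d,t,N\ge1$,*

$$\kappa_d(t)\le\mu_{d+1}\Big(\frac{t(t+1)}2+3\Big),\qquad\mu_d(N)\le\kappa_d\Big((2d+1)\frac{N(N+1)}2\Big).$$

*Hence $\mu_d(N)$ is finite. It is polynomially bounded in $N$ for every fixed $d$ if and only if $\kappa_d(t)$ is polynomially bounded in $t$ for every fixed $d$.*

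*Proof.* Given $f_1,\dots,f_d$, the sum

$$G=\sum_jf_j(x)^2+(e^y-1)^2-\eta$$

is admissible in dimension $d+1$ and has at most $t(t+1)/2+3$ terms. For each nondegenerate solution $x^*$, the point $(x^*,0)$ is an isolated zero of the nonnegative function $G+\eta$. Small disjoint balls around these points are pockets when $\eta>0$ is small. Lemma 3 gives the first inequality.

For the second, fix finitely many wells of $V$ and cancel the factor $e^{-|X|^2/2}$ in (1). The denominator becomes $F=\sum_iw_ie^{-|X_i|^2/2}e^{X_i\cdot X}$. In the numerator, replace each factor $|X-X_i|^2/2$ by

$$\sum_{l=1}^d\varepsilon^{-2}\Big(\cosh\big(\varepsilon\,e_l\cdot(X-X_i)\big)-1\Big),$$

where the $e_l$ are the coordinate vectors. The resulting function $U$ tends to $V$ uniformly on compact sets as $\varepsilon\to0$.

Fix a small ε and, by Sard's theorem, a small regular value $v$ of $\nabla U$. Each of our wells is also a well of $U-v\cdot X$. Its interior therefore contains a nondegenerate solution of $F^2(\nabla U-v)=0$. The exponents of this system are among the vectors $X_i+X_j$ and $X_i+X_j\pm\varepsilon e_l$, of which there are at most $(2d+1)N(N+1)/2$. □

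## 7. CONCLUSIONS

The picture suggested by two particles, with at most one minimum per particle and no new minima as σ grows, is correct for all collinear data. For weighted particles it fails arbitrarily close to a line. The planar potential can then have quadratically many deep and well separated minima, and order $N^d$ are possible in dimension $d$. In the worst case, no reduction to a bounded number of particles per non-empty block approximates the potential uniformly on the data square.

Two questions remain open here. The first is whether $O(N^2)$ is an upper bound for weighted particles in the plane. The second is whether $N$ particles of unit weight can have superlinearly many minima in dimensions two and three, as they can from dimension four on.
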